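# Shifted Interpolation Beyond Two Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex losses, the privacy of the last iterate of noisy gradient descent is known exactly when the adversary must tell *two* datasets apart. Quadratic losses are the worst case, and the algorithm is as private as one Gaussian mechanism with an explicit parameter $\mu$. This paper asks what happens when there are many candidate datasets, as in a reconstruction attack.

If gradients are Lipschitz in the unknown record, quadratic losses remain exactly the worst case, for every prior and every submodular measure of leakage. This gives the exact reconstruction risk for Gaussian records. If gradients are merely bounded, quadratic losses are no longer the worst case. The worst-case maximal leakage in dimension $d$ is then $\Theta(d\log(1+\mu/\sqrt d))$, whereas Gaussian differential privacy alone gives no finite bound and the composition bound is linear in the number of iterations. As $d\to\infty$, the leakage is asymptotically $\mu\sqrt d$ times an explicit factor. This factor tends to $2$ for long runs on convex losses and to $\pi/2$ for long runs with small steps on strongly convex losses. For the exponential mechanism, where we find the worst case exactly, it is $\sqrt2$. Our main tool is a version of shifted interpolation that handles all datasets at once.

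## 1 Introduction

Noisy gradient descent is more private when only its last iterate is released [FMTT18, CYS21, AT22]. Bok, Su, and Altschuler [BSA24] made this phenomenon exact in the framework of $f$-differential privacy [DRS22]. For strongly convex losses, they show that two adjacent datasets are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, where $\mu$ stays bounded as the number of iterations $t$ grows. Quadratic losses attain equality.

A tradeoff function describes a test between two hypotheses completely. An adversary who wants to *reconstruct* a record, however, faces many hypotheses [BCH22], and a many-hypothesis problem is not determined by its pairs.

There are two standard ways to bound such attacks. The first reduces to pairs [HMB23, KGK+25]. It benefits from hiding the iterates, but it treats all mechanisms with the same tradeoff function alike. The second bounds the *maximal leakage*, the logarithm of the largest factor by which the output can increase any attack's chance of success [ACPS12, IWK20]. For noisy iterative algorithms, this has been computed for one step and summed over steps [IEG23, BDF+24]. That approach pays for every iterate.

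Is the last iterate still like a single Gaussian mechanism when there are many datasets? The argument of [BSA24] does not immediately say, because it builds a separate auxiliary process for each ordered pair of datasets.

### 1.1 Contribution

The answer depends on how the record enters the gradient.

**Gradients that are Lipschitz in the record.** Here the answer is yes, with no loss (Theorem 4.1). For every prior on a record $\theta\in\mathbb R^p$, the last iterate is no more useful than $\mu\theta+\mathcal N(0,I_p)$ for guessing $\theta$, for producing a shortlist, or in mutual information. We characterize the leakage measures for which this comparison holds: they are the submodular ones. For a Gaussian prior, we obtain the exact worst-case probability of reconstruction within each distance (Corollary 4.2). Earlier bounds that use the geometry of the records go through Fisher information [GKCM22] or pairwise tests [MG26].

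**Gradients that are only bounded.** Here the answer is yes up to a universal factor in the maximal leakage (Theorem 4.3). For any number of candidates, the leakage is at most $35\,d\log(1+\mu/\sqrt d)$, which has the same order as for one $d$-dimensional Gaussian mechanism. We also find the sharp leading coefficient in high dimension, for every $t$ and every contraction rate. It exceeds the Gaussian coefficient whenever $t\ge2$.

| Release, at a common value of $\mu$ | Worst-case leakage divided by $\mu\sqrt d$, as $d\to\infty$ |
|---|---|
| One Gaussian mechanism | $1$ |
| Exponential mechanism (Theorem 5.2) | $\sqrt2$ |
| Last iterate, strongly convex, $t\to\infty$ and then $\eta\to0$ (Theorem 4.3) | $\pi/2$ |
| Last iterate, convex, $t\to\infty$ (Theorem 4.3) | $2$ |
| Previous bound in the convex case, by composition | $\sqrt t$ |

The last two rows show a form of amplification that $f$-DP does not detect. For unconstrained convex losses, hiding the iterates does not improve the worst-case tradeoff function. Yet it improves the leakage bound from order $t$ to order $\sqrt t$.

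### 1.2 Techniques

We observe that the shifted interpolated process of [BSA24] depends on the true dataset only through one sequence of random vectors, and that this sequence is the same for every alternative dataset. It is the transcript of an adaptive Gaussian mechanism, and the last iterate is a fixed function of it. One transcript therefore accounts for all datasets at once.

We compare this transcript with a non-adaptive Gaussian mechanism by the interpolation method of Slepian and Kahane [Kah86]. For a single Gaussian observation, such comparisons were proved by Mourtada [Mou23] for maximal leakage (as minimax regret) and by Aishwarya and Li [AL24] for mutual information. Submodularity is what allows them to be iterated.

For bounded gradients, the candidates have no fixed geometry in $\mathbb R^d$. We instead condition on the adversary's final guess. The cost of each step then involves only the positions reachable in that step. These do lie in a ball of $\mathbb R^d$, so the Gaussian comparison applies to them.

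### 1.3 Outline

§2 gives preliminaries and §3 develops the technique. §4 applies it to noisy gradient descent, and §5 treats the exponential mechanism. §6 lists open questions. Proofs for §3 and §4 are in the appendices.

## 2 Preliminaries

### 2.1 Privacy among many datasets

An *experiment* $\mathbf P=(P_i)_{i\in[N]}$ lists the output distributions on $N$ candidate datasets. For points $v_1,\dots,v_N$ in a Euclidean space, the *Gaussian experiment* is $\mathcal G(v)=(\mathcal N(v_i,I))_{i\in[N]}$. We write $\vee$, $\wedge$, $\odot$ for the entrywise maximum, minimum, and product.

**Definition 2.1 (Submodular order).** Let $\mathcal V$ be the class of continuous, convex, positively $1$-homogeneous functions $V:[0,\infty)^N\to\mathbb R$ that are *submodular*:
$$V(w\vee w')+V(w\wedge w')\le V(w)+V(w').$$
Put $V[\mathbf P]=\int V(\rho_1,\dots,\rho_N)$, where the $\rho_i$ are the densities of the $P_i$ with respect to any common measure. Write $\mathbf P\preceq\mathbf Q$ if $V[\mathbf P]\le V[\mathbf Q]$ for all $V\in\mathcal V$.

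For a prior $q$, the following functions belong to $\mathcal V$.

- **Guessing.** $\max_i q_iw_i$ gives the best probability of identifying the dataset.
- **Lists.** The sum of the $k$ largest $q_iw_i$ gives the best probability that a list of size $k$ contains it. This sum equals $\int_0^\infty\min\{k,\#\{i:q_iw_i>u\}\}\,du$. It is submodular because the set function $S\mapsto\min\{k,|S|\}$ is.
- **Mutual information.** This is given by $\sum_iq_iw_i\log(w_i/\sum_jq_jw_j)$, whose mixed partial derivatives are nonpositive.
- **Overlap.** $-\min_iw_i$ gives the negative of the Doeblin coefficient.

For $N=2$, the guessing probabilities determine the tradeoff function, and $\preceq$ is the usual $f$-DP comparison.

Post-processing cannot increase $V[\mathbf P]$, by Jensen's inequality. Also, $V[\mathbf P]$ is continuous in total variation (TV). Indeed, continuity and homogeneity give $|V(w)-V(w')|\le\varepsilon\|w\|_1+C_\varepsilon\|w-w'\|_1$ for each $\varepsilon>0$.

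**Definition 2.2 (Maximal leakage).**
$$\mathsf{ML}(\mathbf P)=\log\int\max_i\rho_i=\log\max_{\hat\imath}\sum_iP_i(\hat\imath=i),$$
where $\hat\imath$ ranges over guessing rules.

The quantity $e^{\mathsf{ML}}$ is also called the Bayes capacity. Fix any prior and any success criterion, and let $\kappa$ be the best success probability without the output. Bounding each $\rho_i$ by $\max_j\rho_j$ shows that every attack succeeds with probability at most $e^{\mathsf{ML}}\kappa$ [ACPS12].

### 2.2 Private optimization algorithms

Under candidate $i$, noisy gradient descent (NoisyGD) runs
$$X_k=\Pi_{\mathcal K}\big[X_{k-1}-\eta\nabla F_i(X_{k-1})+\eta\sigma Z_k\big],\qquad k=1,\dots,t.$$
Here $F_i$ is the empirical loss on $n$ records, $\mathcal K\subseteq\mathbb R^d$ is closed and convex, $X_0$ is fixed, and the $Z_k$ are independent standard Gaussians.

The projection $\Pi_{\mathcal K}$ is $1$-Lipschitz. For an $m$-strongly convex, $M$-smooth function with $m\ge0$ and $\eta\le2/M$, the gradient step is $c$-Lipschitz, where $c=\max\{|1-\eta m|,|1-\eta M|\}\le1$. We exclude the degenerate case $c=0$.

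Dividing the iterates by $\eta\sigma$ puts the algorithm in the form
$$X_k^i=\Pi\big(\phi_k^i(X_{k-1}^i)+Z_k\big),\qquad X_0^i=X_0,\tag{2.1}$$
where $\Pi$ is a convex projection and the maps $\phi_k^i$ are measurable. Throughout,
$$A_j=\sum_{l=0}^{j-1}c^l,\qquad B_j=\sum_{l=0}^{j-1}c^{2l},\qquad \beta_j=\frac{c^{j-1}}{\sqrt{B_j}}.$$

We write $\chi_d$ for the norm of a standard Gaussian vector $Z\in\mathbb R^d$. We use the standard facts that $\sqrt{d-1}\le\mathbb E\chi_d\le\sqrt d$, and that $\mathbb Ee^{g(Z)}\le e^{\mathbb Eg(Z)+u^2/2}$ for $u$-Lipschitz $g$.

## 3 Simultaneous shifted interpolation

### 3.1 Previous bounds, via pairs and via composition

Suppose the output on each candidate satisfies $\mu$-Gaussian DP (GDP) relative to a reference output, such as the output with the record removed. The pairwise method bounds attack success by $\Phi(\Phi^{-1}(\kappa)+\mu)$, where $\Phi$ is the standard normal CDF [HMB23, KGK+25].

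No such method can bound maximal leakage, even for a one-dimensional output. Consider the mechanism that, on candidate $i$, reports the index of the largest coordinate of $\mu e_i+\mathcal N(0,I_N)$. It satisfies this GDP guarantee, but its leakage diverges with $N$. For large $\mu$, it reliably identifies one of $e^{(1/2-o(1))\mu^2}$ candidates.

The composition method starts from the leakage of one Gaussian step. Writing the standard Gaussian density as $\varphi_d(y)=(2\pi)^{-d/2}\int_{\|y\|}^\infty re^{-r^2/2}\,dr$ gives
$$\int\sup_{\|v\|\le s}\varphi_d(y-v)\,dy=\mathbb E\Big(1+\frac{s}{\chi_{d+2}}\Big)^d.\tag{3.1}$$
The logarithm of (3.1) is asymptotic to $s\sqrt d$ as $d\to\infty$. Summing over steps as in [IEG23] gives about $ts\sqrt d$, however contractive the updates are.

### 3.2 Gaussian comparison, via a common transcript

We need to answer two questions.

- **Q1.** How can one construction serve all pairs of datasets?
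- **Q2.** What replaces the composition theorem for tradeoff functions?

#### 3.2.1 The transcript

For Q1, we use the same parameters as [BSA24].

**Definition 3.1 (Admissible shifts).** Given $s_1,\dots,s_t\ge0$, a vector $a\in[0,\infty)^t$ is *admissible* if the sequence
$$z_0=0,\qquad z_k=cz_{k-1}+s_k-a_k$$
is nonnegative and ends at $z_t=0$. Put $\lambda_k=a_k/(a_k+z_k)$, with $0/0=1$. In particular $\lambda_t=1$.

When the true candidate is $i$, define the *transcript* by
$$W_k=\lambda_k\phi_k^i(X_{k-1}^i)+Z_k.$$
An observer of the transcript can run a *replica* for every candidate $j$:
$$Y_0^j=X_0,\qquad Y_k^j=\Pi\big((1-\lambda_k)\phi_k^j(Y_{k-1}^j)+W_k\big).$$
Substituting for $W_k$ shows that $Y^j$ is the shifted interpolated process of [BSA24] for the pair $(i,j)$. In this form, it can be computed without knowing $i$. Put $u_k^j=\lambda_k\phi_k^j(Y_{k-1}^j)$, which is a function of $W_{<k}$.

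**Lemma 3.2.** Under candidate $i$,
$$W_k=u_k^i(W_{<k})+Z_k\qquad\text{and}\qquad X_t^i=\Pi(W_t).$$
Suppose moreover that a pair $i,j$ satisfies
$$\|\phi_k^i(x)-\phi_k^j(x')\|\le c\|x-x'\|+s_k\Delta_{ij}\quad\text{for all }k,x,x'.\tag{3.2}$$
Then $\|u_k^i-u_k^j\|\le a_k\Delta_{ij}$ for every value of the transcript.

#### 3.2.2 Submodular composition

For Q2, call a configuration $u$ a *contraction* of $v$ if $\|u_i-u_j\|\le\|v_i-v_j\|$ for all $i,j$.

**Lemma 3.3.** If $u$ is a contraction of $v$, then $\mathcal G(u)\preceq\mathcal G(v)$. Conversely, let $V$ be continuous, convex, and positively $1$-homogeneous. If $V(q\odot\cdot)[\mathcal G(u)]\le V(q\odot\cdot)[\mathcal G(v)]$ for all priors $q$ and all such $u,v$, then $V$ is submodular.

**Lemma 3.4.** Suppose that $W_k=u_k^i(W_{<k})+Z_k$ under candidate $i$. Suppose also that $(u_k^i)_i$ is a contraction of $(a_k\theta_i)_i$ for every $k$ and every history. Then the experiment of observing $W_1,\dots,W_t$ is $\preceq\mathcal G(\|a\|_2\,\theta)$.

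#### 3.2.3 The comparison theorem

Lemmas 3.2 and 3.4, followed by post-processing, give the following.

**Theorem 3.5.** Suppose the processes (2.1) satisfy (3.2) with $\Delta_{ij}=\|\theta_i-\theta_j\|$. Then for every admissible $a$,
$$(\mathrm{Law}\,X_t^i)_i\preceq\mathcal G(\|a\|_2\,\theta).$$
The bound still holds if the transcript is released too.

We use two choices of shifts. Both are verified by substitution into Definition 3.1.

For $s_k\equiv s$, the shifts of [BSA24] are
$$a_k=\frac{sA_t}{B_t}c^{t-k},\qquad z_k=sA_k\frac{1-c^{t-k}}{1+c^t},\qquad\|a\|_2=\frac{sA_t}{\sqrt{B_t}}.\tag{3.3}$$

For $s_1=1$ and $s_2=\dots=s_t=0$, take $a_k=c^{2t-k-1}/B_t$. Then $z_k=c^{k-1}B_{t-k}/B_t$ for $k\ge1$, and $\|a\|_2=\beta_t$. With $\phi_1^i\equiv x_i$, this gives the next result.

**Corollary 3.6 (Forgetting many starting points).** Let $X_1^i=\Pi(x_i+Z_1)$, and let the later steps use $c$-Lipschitz maps that do not depend on $i$. Then $(\mathrm{Law}\,X_t^i)_i\preceq\mathcal G(\beta_tx)$.

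Equality holds for the maps $x\mapsto cx$ without projection. This is a many-point counterpart of the two-point Harnack inequalities in [AC23]. For Langevin Monte Carlo, it gives the exact worst case of the mutual information with the initialization and of the Doeblin coefficient. See [LMW25] and [LLMS26] for contraction bounds on these quantities.

## 4 Leakage of noisy optimization algorithms

In both settings below, $L$ measures how much the record affects the gradient. Put
$$s=\frac{L}{n\sigma},\qquad\mu=\frac{sA_t}{\sqrt{B_t}},\qquad\Lambda=s\sum_{j=1}^t\beta_j.$$
For $c<1$, we have $\mu=s\sqrt{\frac{1-c^t}{1+c^t}\frac{1+c}{1-c}}$, the parameter of [BSA24, Theorem 4.2]. For $c=1$, we have $\mu=s\sqrt t$.

### 4.1 Gradients that are Lipschitz in the record

**Theorem 4.1.** Consider $m$-strongly convex, $M$-smooth losses. Suppose the loss of the unknown record $\theta\in\mathbb R^p$ satisfies
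$$\|\nabla f(x;\theta)-\nabla f(x;\theta')\|\le L\|\theta-\theta'\|.$$
Then for any candidates $\theta_1,\dots,\theta_N$, the last iterate of NoisyGD satisfies
$$(\mathrm{Law}\,X_t^i)_i\preceq\mathcal G(\mu\theta).$$
If $\eta\le2/(M+m)$ and $d\ge p$, equality holds for every $V\in\mathcal V$ when $\mathcal K=\mathbb R^d$ and all losses have the form $f(x;\theta)=\frac m2\|x\|^2-L\langle\theta,x\rangle$.

The gradient sensitivity assumption of [BSA24] corresponds to equidistant candidates, and their exact bound is the case $N=2$.

Submodularity is necessary for a comparison that holds for all priors. Indeed, in high enough dimension, quadratic losses realize $\mathcal G(\mu u)$ for every contraction $u$ of $\theta$, so the converse in Lemma 3.3 applies.

**Corollary 4.2 (Exact reconstruction risk).** In the setting of Theorem 4.1, let $\theta\sim\mathcal N(0,\nu^2I_p)$. For every attack $\hat\theta(X_t)$ and every $r>0$,
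$$\mathbb P\big(\|\hat\theta-\theta\|\le r\big)\le\mathbb P\big(\chi_p^2\le r^2(\mu^2+\nu^{-2})\big).$$
In the quadratic example, the posterior mean attains equality for all $r$.

### 4.2 Gradients that are only bounded

Now let $F_i=F+\frac1n\ell_i$. The known part $F$ contains the other records and any regularizer, and is $m$-strongly convex and $M$-smooth. The candidate losses $\ell_i$ are $L$-Lipschitz and otherwise arbitrary. Where they are not differentiable, we use any measurable choice of subgradient. In this setting, $\mu$ is the GDP parameter for removing the record.

Let $\mathsf{ML}^*$ be the supremum of the maximal leakage of $X_t$ over $F$, $\mathcal K$, $X_0$, and all finite families of candidates.

**Theorem 4.3.** Let $\eta\le2/(M+m)$.

(a) For all values of the parameters,
$$d\log\Big(1+\frac{\mu}{\sqrt{d+2}}\Big)\le\mathsf{ML}^*\le35\,d\log\Big(1+\frac{\mu}{\sqrt d}\Big).$$

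(b) For all $d\ge2$ and $\varepsilon\in(0,1]$,
$$(1-\varepsilon)\Lambda\sqrt{d-2}-2\Lambda^2\log\frac e\varepsilon\le\mathsf{ML}^*\le(1+\varepsilon)\Lambda\sqrt d+4\Lambda^2\log\frac e\varepsilon.$$

The lower bounds use only convex candidate losses. The upper bounds hold for all $\eta\le2/M$. They also hold when $\nabla\ell_i$ is replaced by any measurable, time-varying vector field of norm at most $L$, such as a clipped gradient.

We show in §B.3 that $\mu\le\Lambda\le2\mu$, with $\Lambda>\mu$ for $t\ge2$. Hence $\mathsf{ML}^*\sim\Lambda\sqrt d$ whenever $d\to\infty$ and $\mu=o(\sqrt d)$, uniformly in $t$ and $c$.

For $c=1$, the ratio $\Lambda/\mu=t^{-1/2}\sum_{j\le t}j^{-1/2}$ tends to $2$. For $c<1$,
$$\lim_{t\to\infty}\frac\Lambda\mu=\sum_{j\ge1}\frac{c^{j-1}-c^j}{\sqrt{1-c^{2j}}}\ \xrightarrow[c\to1]{}\ \int_0^1\frac{dx}{\sqrt{1-x^2}}=\frac\pi2.$$

Part (a) is most useful when $\mu\gg\sqrt d$. GDP then permits reliable recovery of a secret of about $\mu^2/2$ nats, while the last iterate reveals only $O(d\log(\mu/\sqrt d))$ nats. When $\log(1/\kappa)\ll d$, the pairwise bound of §3.1 remains the better one.

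### 4.3 Other batch schemes

Theorem 3.5 allows time-varying sensitivities. The shifts used for cyclic batches in [BSA24, Theorem 4.5] are admissible, so the comparison in Theorem 4.1 holds for cyclic batches with their value of $\mu$.

Theorem 4.3 also applies when the secret is the *entire* dataset and the losses are non-convex, provided the gradients are clipped to norm $L$. Take $F$ to be the weight decay term, or zero, and take $s=L/\sigma$. Batches chosen independently of the data are handled by conditioning on them. The last iterate then leaks $O(d\log(1+s\sqrt{t/d}))$ nats about the dataset, compared with the bound linear in $t$ from [IEG23].

## 5 Leakage of the exponential mechanism

Let $\pi_i\propto e^{-F_i}\mathbf 1_{\mathcal K}$, where $\mathcal K$ is closed and convex with nonempty interior, and the $F_i$ are continuous on $\mathcal K$.

### 5.1 Euclidean families of potentials

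The case $N=2$ of the following result is the theorem of Gopi, Lee, and Liu [GLL22].

**Corollary 5.1.** Suppose each $F_i$ is $m$-strongly convex with $m>0$, and $F_i-F_j$ is $L\|\theta_i-\theta_j\|$-Lipschitz. Then $(\pi_i)_i\preceq\mathcal G(L\theta/\sqrt m)$.

*Proof.* First suppose that $\mathcal K=\mathbb R^d$ and the $F_i$ are $M$-smooth. We take the same limit as [BSA24]. Langevin Monte Carlo is NoisyGD with $n=1$ and $\sigma^2=2/\eta$. For small $\eta$, Theorem 4.1 applies with $\mu^2\le L^2(2-\eta m)/(2m)\le L^2/m$. For smooth, strongly convex potentials, the law of this chain converges in TV to $\pi_i$ as $t\to\infty$ and then $\eta\to0$ [DM19]. The order $\preceq$ passes to TV limits.

In general, set $F_i=+\infty$ outside $\mathcal K$ and use the Moreau envelopes
$$F_i^h(x)=\min_y\Big\{F_i(y)+\frac{\|y-x\|^2}{2h}\Big\}.$$
These are $1/h$-smooth and $m/(1+hm)$-strongly convex. Their gradients are $(x-y_i)/h$, where $y_i$ is the minimizer. Strong convexity of the minimized functions gives
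$$\|y_i-y_j\|^2/h\le(F_i-F_j)(y_j)-(F_i-F_j)(y_i)\le L\|\theta_i-\theta_j\|\,\|y_i-y_j\|.$$
So the envelopes satisfy the same Lipschitz hypothesis. They increase to $F_i$ as $h\downarrow0$, and their Gibbs measures converge in TV by dominated convergence. ∎

### 5.2 Lipschitz losses

**Theorem 5.2.** Let $F_i=F+\ell_i$, where $F$ is $m$-strongly convex with $m>0$ and each $\ell_i$ is $L$-Lipschitz. Put $\mu=L/\sqrt m$. The supremum of $\mathsf{ML}((\pi_i)_i)$ over $F$, $\mathcal K$, and finite families $(\ell_i)$ is exactly
$$\log\mathbb E_Z\left[\frac1{\mathbb E_{Z'}e^{-\mu\|Z-Z'\|}}\right],$$
where $Z,Z'$ are independent standard Gaussians in $\mathbb R^d$. This number lies between $\mu\sqrt{2(d-1)}-\mu^2$ and $\mu\sqrt{2d}+\mu^2/2$.

*Proof.* Let $\pi\propto e^{-F}\mathbf 1_{\mathcal K}$ and $X\sim\pi$. Then
$$\frac{d\pi_i}{d\pi}(y)=\frac1{\mathbb Ee^{\ell_i(y)-\ell_i(X)}}\le\frac1{\mathbb Ee^{-L\|X-y\|}}.\tag{5.1}$$
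Caffarelli's contraction theorem [Caf00] states that an $m$-strongly log-concave measure on $\mathbb R^d$ is the image of $\mathcal N(0,I_d)$ under an $m^{-1/2}$-Lipschitz map. Apply this map to both $X$ and $y$, and integrate (5.1) against $\pi$. This proves the upper bound.

For the matching lower bound, take $F=\frac m2\|\cdot\|^2$ on $\mathbb R^d$ and the geometric median losses $\ell_{y'}=L\|\cdot-y'\|$. The left side of (5.1) is continuous in $y'$, and equality holds at $y'=y$. Let the candidates exhaust a countable dense set, and apply monotone convergence.

It remains to estimate the expectation. By Jensen's inequality, it lies between $1/\mathbb Ee^{-\mu\|Z-Z'\|}$ and $\mathbb E_Z\exp(\mu\,\mathbb E_{Z'}\|Z-Z'\|)$. The Gaussian facts in §2.2 give the stated bounds. ∎

The constant $\sqrt2$ here is smaller than the constant $\pi/2$ for long runs of NoisyGD. These are consistent, because the instances attaining $\pi/2$ depend on $t$ and start far from equilibrium.

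## 6 Discussion

For bounded gradients, we have determined the leakage of NoisyGD up to a constant factor in general, and to leading order in high dimension. Its exact value in a fixed dimension remains open. In particular, we do not know whether a quadratic $F$ is always the worst known part, as it is for the exponential mechanism.

The lower bound in Theorem 4.3(b) uses non-smooth losses and a distant initialization. It would be useful to know the sharp coefficient for initializations near the optimum.

Finally, conditioning on the batches discards amplification by subsampling. A many-dataset comparison that retains it would extend these results to the regime in which stochastic gradient descent is usually run.

## A Deferred details for §3

*Proof of Lemma 3.2.* Under candidate $i$, induction gives $Y_k^i=X_k^i$. This proves the formula for $W_k$. Since $\lambda_t=1$, we also have $X_t^i=\Pi(W_t)$.

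Now fix any transcript, and assume inductively that $\|Y_{k-1}^i-Y_{k-1}^j\|\le z_{k-1}\Delta_{ij}$. By (3.2),
$$\|\phi_k^i(Y_{k-1}^i)-\phi_k^j(Y_{k-1}^j)\|\le(cz_{k-1}+s_k)\Delta_{ij}=(a_k+z_k)\Delta_{ij}.$$
Multiplying by $\lambda_k$ gives the bound on $\|u_k^i-u_k^j\|$. Multiplying by $1-\lambda_k$, and using that $\Pi$ is $1$-Lipschitz, gives $\|Y_k^i-Y_k^j\|\le z_k\Delta_{ij}$. ∎

*Proof of Lemma 3.3.* For a positive semidefinite matrix $\Sigma$ and $\xi\sim\mathcal N(0,\Sigma)$, define
$$H(\Sigma,w)=\mathbb E\,V\big((w_ie^{\xi_i-\Sigma_{ii}/2})_i\big).$$
Since $|V(w)|\le C\|w\|_1$, the function $H$ is continuous. Taking densities with respect to $\mathcal N(0,I)$ shows that $V(w\odot\cdot)[\mathcal G(u)]=H(\Sigma_u,w)$, where $\Sigma_u$ is the Gram matrix of $u$.

For $\Sigma\succ0$ and $w>0$, the function $H$ is a Gaussian convolution in the variables $\log w_i$, so it is smooth. By the heat equation, its derivative in a symmetric direction $D$ is
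$$\partial_DH=\frac12\sum_{i,j}D_{ij}\,w_iw_j\,\partial_{w_i}\partial_{w_j}H.$$
Homogeneity gives $\sum_jw_j\partial_{w_i}\partial_{w_j}H=0$. Therefore
$$\partial_DH=-\frac12\sum_{i<j}(D_{ii}+D_{jj}-2D_{ij})\,w_iw_j\,\partial_{w_i}\partial_{w_j}H.\tag{A.1}$$

If $V$ is submodular, so is $H(\Sigma,\cdot)$, and its mixed partials are nonpositive. For $D=\Sigma_v-\Sigma_u$, the bracket in (A.1) equals $\|v_i-v_j\|^2-\|u_i-u_j\|^2\ge0$. Integrate along the segment from $\Sigma_u+\varepsilon I$ to $\Sigma_v+\varepsilon I$, and let $\varepsilon\to0$. This proves the first claim.

For the converse, take $\Sigma=\varepsilon I$ and $D=-e_ie_j^\top-e_je_i^\top$. Moving in this direction increases the distance between points $i$ and $j$ and changes no other distance. The hypothesis, homogeneity, and (A.1) give $\partial_{w_i}\partial_{w_j}H(\varepsilon I,w)\le0$ for all $w>0$. Thus $H(\varepsilon I,\cdot)$ is submodular, and so is its limit $V$ as $\varepsilon\to0$. ∎

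*Proof of Lemma 3.4.* Let $\rho$ be the vector of densities of $W_{<t}$, and let $g$ be the vector of densities of $\mathcal G(a_t\theta)$. For each history, the function $V(\rho\odot\cdot)$ belongs to $\mathcal V$. Apply Lemma 3.3 to the integral over $W_t$, and then integrate over histories. This gives
$$V[W_{\le t}]\le V'[W_{<t}],\qquad V'(w)=\int V(w\odot g(y))\,dy.$$
The function $V'$ again belongs to $\mathcal V$. By induction, $V[W_{\le t}]$ is at most the value of $V$ on the Gaussian experiment with means $(a_1\theta_i,\dots,a_t\theta_i)$. These means have the same pairwise distances as the points $\|a\|_2\theta_i$, so Lemma 3.3 finishes the proof. ∎

## B Deferred details for §4

### B.1 Proofs for §4.1

*Proof of Theorem 4.1.* After rescaling, (3.2) holds with $s_k\equiv s$ and $\Delta_{ij}=\|\theta_i-\theta_j\|$. Apply Theorem 3.5 with the shifts (3.3).

In the quadratic example, $c=1-\eta m$. The rescaled last iterate has law $\mathcal N(x+sA_t\theta_i,B_tI)$ for a vector $x$ that does not depend on $i$. This experiment is equivalent to $\mathcal G(\mu\theta)$. ∎

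*Proof of Corollary 4.2.* Partition $\mathbb R^p$ into cubes of side $h$. Let $\theta^h$ be the center of the cube containing $\theta$, and put $\delta=h\sqrt p/2$. By the case $N=2$ of Theorem 4.1, training on $\theta^h$ instead of $\theta$ changes the output law by at most $\mu\delta$ in TV. The same holds for the observation $\mu\theta+Z$.

Given the attack's output, list all centers within distance $r+\delta$ of it. If the attack succeeds, this list contains $\theta^h$. The list has at most $k=\lfloor v/h^p\rfloor$ entries, where $v$ is the volume of a ball of radius $r+2\delta$.

Apply Theorem 4.1 with the list functional to finite sets of centers, and let these sets increase to the whole grid. The attack's success probability is then at most $2\mu\delta$ plus the best probability of capturing $\theta$ in $k$ cubes chosen from $\mu\theta+Z$.

Given $\mu\theta+Z$, the posterior is an isotropic Gaussian with variance $(\mu^2+\nu^{-2})^{-1}$. Among sets of volume at most $v$, the ball of radius $r+2\delta$ about its mean has the largest posterior mass. Letting $h\to0$ proves the bound. The same posterior calculation gives the equality case. ∎

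### B.2 A leakage bound for arbitrary shifts

**Proposition B.1.** Consider (2.1) for $i=0,1,\dots,N$. Suppose each $\phi_k^0$ is $c$-Lipschitz and $\sup_x\|\phi_k^i(x)-\phi_k^0(x)\|\le s_k$. Let $a$ be admissible, and put $\Gamma=\sum_ka_k\beta_{t-k+1}$. Then
$$\mathsf{ML}\big((\mathrm{Law}\,X_t^i)_{i\in[N]}\big)\le\Gamma\sqrt d+\Gamma^2+\tfrac12\|a\|_2^2.$$

*Proof.* **Step 1: change of measure.** Each pair $(i,0)$ satisfies (3.2) with $\Delta_{i0}=1$. By Lemma 3.2, the vectors $b_k^i=u_k^i-u_k^0$ have norm at most $a_k$.

We work under the reference candidate $0$, where $b_k^i$ is a function of $Z_{<k}$. The likelihood ratio of the transcript under candidate $i$ is
$$\mathcal E^i=\exp\sum_k\big(\langle b_k^i,Z_k\rangle-\tfrac12\|b_k^i\|^2\big).$$
Let $\hat\imath$ be an optimal guessing rule, and put $I=\hat\imath(X_t^0)$. The output is the same function of the transcript under every candidate. Hence
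$$e^{\mathsf{ML}}=\sum_i\mathbb E\big[\mathcal E^i\mathbf 1_{I=i}\big]=\mathbb E\,\mathcal E^I.$$

**Step 2: conditioning on the guess.** Let $h_k(x,i)$ be the probability that the guess is $i$ when the $k$-th iterate is set to $\Pi(x+Z_k)$ and the reference dynamics are used afterwards. Gaussian shifts are mutually absolutely continuous, so $h_k(\cdot,i)$ is either identically zero or everywhere positive. Put
$$x_k=\phi_k^0(X_{k-1}^0),\qquad R_k=\frac{h_k(x_k+2b_k^I,I)}{h_k(x_k,I)}.$$
This ratio is almost surely well defined and positive.

Shifting the Gaussian $Z_k$ gives
$$\mathbb E\Big[e^{2\langle b_k^i,Z_k\rangle-2\|b_k^i\|^2}\mathbf 1_{I=i}\,\Big|\,Z_{<k}\Big]=h_k(x_k+2b_k^i,i).$$
Also $\mathbb P(I=i\mid Z_{<k})=h_k(x_k,i)$. So the variables
$$D_k=e^{2\langle b_k^I,Z_k\rangle-2\|b_k^I\|^2}/R_k$$
satisfy $\mathbb E[D_k\mid Z_{<k},I]=1$. Each $D_k$ is a function of $(Z_{\le k},I)$, and therefore $\mathbb E\prod_kD_k=1$.

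Since $(\mathcal E^I)^2=\prod_kD_kR_ke^{\|b_k^I\|^2}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\mathcal E^I\le e^{\|a\|_2^2/2}\Big(\mathbb E\prod_kR_k\Big)^{1/2}.\tag{B.1}$$

**Step 3: Gaussian comparison.** Fix $k$, condition on $Z_{<k}$, and write $\beta=\beta_{t-k+1}$. Apply Corollary 3.6 to the $N+1$ points $x_k,\ x_k+2b_k^1,\dots,x_k+2b_k^N$, and post-process by $\hat\imath$. For $\gamma\ge0$, use the function
$$V(w)=\Big(\max_{l\ge1}w_l-\gamma w_0\Big)_+=\max\{\gamma w_0,w_1,\dots,w_N\}-\gamma w_0,$$
which belongs to $\mathcal V$. With $v_l=2\beta b_k^l$ and $Z\sim\mathcal N(0,I_d)$, we get
$$\begin{aligned}
\mathbb E[(R_k-\gamma)_+\mid Z_{<k}]
&\le\sum_i\Big(\max_lh_k(x_k+2b_k^l,i)-\gamma h_k(x_k,i)\Big)_+\\
&\le\mathbb E_Z\Big(\max_le^{\langle v_l,Z\rangle-\|v_l\|^2/2}-\gamma\Big)_+\\
&\le\mathbb E\big(e^{2a_k\beta\chi_d}-\gamma\big)_+.
\end{aligned}$$
It follows that $\mathbb ER_k^\alpha\le\mathbb Ee^{2\alpha a_k\beta\chi_d}$ for every $\alpha\ge1$. For $\alpha=1$, take $\gamma=0$. For $\alpha>1$, integrate against $\alpha(\alpha-1)\gamma^{\alpha-2}\,d\gamma$.

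**Step 4: combining the steps.** If $a_k=0$, then $R_k=1$. For the other steps, put $\alpha_k=\Gamma/(a_k\beta_{t-k+1})$, so that $\sum_k1/\alpha_k=1$. Hölder's inequality gives
$$\mathbb E\prod_kR_k\le\prod_k(\mathbb ER_k^{\alpha_k})^{1/\alpha_k}\le\mathbb Ee^{2\Gamma\chi_d}\le e^{2\Gamma\sqrt d+2\Gamma^2}.$$
Substituting into (B.1) proves the claim. ∎

### B.3 Upper bounds in Theorem 4.3

**Elementary estimates.** Since $B_j\le B_t$, we have $\Lambda\ge\mu$, strictly if $t\ge2$. The ratio $B_j/A_j=(1+c^j)/(1+c)$ is nonincreasing in $j$. Hence $\mu$ is nondecreasing in $t$, and
$$\Lambda\le s\sqrt{\frac{A_t}{B_t}}\sum_{j=1}^t\frac{A_j-A_{j-1}}{\sqrt{A_j}}\le2\mu.$$
From $B_t\le A_t$ and the Cauchy–Schwarz inequality,
$$s^2A_t\le\mu^2\le s^2t.\tag{B.2}$$

Put $\omega=\log(e/\varepsilon)\ge1$ and $J=\min\{t,\lceil\omega/(1-c)\rceil\}$, with $J=t$ if $c=1$. Then $J\le2\omega\min\{t,1/(1-c)\}\le4\omega A_t$. Therefore
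$$Js^2\le4\omega\mu^2,\qquad\text{and}\qquad c^J\le\varepsilon/e\ \text{ if }J<t.\tag{B.3}$$

**Part (b).** Apply Proposition B.1, with the rescaled gradient step of $F$ as the reference map and $s_k\equiv s$. Let $\tau=t-J$. For $k\le\tau$, use the shifts (3.3) with horizon $\tau$. For $k>\tau$, take $a_k=s$. This vector is admissible, and
$$\|a\|_2^2\le\mu^2+Js^2\le(1+4\omega)\Lambda^2.$$

If $\tau=0$, then $\Gamma=\Lambda$. Otherwise, $z_\tau=0$ gives $\sum_{k\le\tau}a_kc^{t-k}=s\sum_{k\le\tau}c^{t-k}$, and so
$$\sum_{k\le\tau}a_k\beta_{t-k+1}\le\frac{s}{\sqrt{B_J}}\sum_{k\le\tau}c^{t-k}\le\sqrt{\frac{B_t}{B_J}}\;s\sum_{j=J+1}^t\beta_j.$$
By (B.3), $B_t/B_J\le(1-c^{2J})^{-1}\le1+\varepsilon/2$. In both cases, $\Gamma^2\le(1+\varepsilon/2)\Lambda^2$.

Proposition B.1 now gives
$$\mathsf{ML}\le(1+\varepsilon)\Lambda\sqrt d+(2+2\omega)\Lambda^2\le(1+\varepsilon)\Lambda\sqrt d+4\omega\Lambda^2.$$
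This argument is valid for $d=1$ as well.

**Part (a).** If $\mu\le\sqrt d$, taking $\varepsilon=1$ above gives
$$\mathsf{ML}\le20\mu\sqrt d\le35\,d\log(1+\mu/\sqrt d).$$

Now let $\mu>\sqrt d$. Put $T=\lceil d/s^2\rceil$ and $r=\sqrt{Td}\ge d/s$. By (B.2), $T\le t$.

Drive all candidates by the same noise, and condition on $Z_1,\dots,Z_{t-T}$. For a fixed guessing rule, $\sum_iP_i(\hat\imath=i)$ is the average of its conditional versions. It therefore suffices to bound the leakage of each conditional experiment.

Just before the noise is added at step $t-T+1$, every candidate is within distance $sA_t$ of the reference process. Cover this ball by balls of radius $r$. The number needed is at most
$$(1+2sA_t/r)^d\le(1+2\mu^2/d)^d,$$
where we used (B.2). Group the candidates by these balls. The quantity $e^{\mathsf{ML}}$ is subadditive over the groups.

Within a group, apply Proposition B.1 to the last $T$ steps with $c=1$, so that $\beta_j=j^{-1/2}$. The first reference map is the constant map to the center of the group's ball. The sensitivities are $s_1=r$ and $s_k=s$ for $k\ge2$. The shifts $a_1=r/T$ and $a_k=s+r/T$ for $k\ge2$ are admissible. Since $(T-1)s^2\le d$, they satisfy
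$$\Gamma\le\frac{2r}{\sqrt T}+2s\sqrt{T-1}\le4\sqrt d,\qquad\|a\|_2^2\le\frac{2r^2}T+2(T-1)s^2\le4d.$$
Each group thus has leakage at most $22d$. Using $\mu>\sqrt d$, we conclude that
$$\mathsf{ML}\le d\log(1+2\mu^2/d)+22d\le35\,d\log(1+\mu/\sqrt d).\qquad∎$$

### B.4 Lower bounds in Theorem 4.3

We work in rescaled coordinates, without projection. Since $c=1-\eta m$, a quadratic $F$ realizes any reference map of the form $x\mapsto cx+\text{constant}$.

**Part (a).** Linear candidate losses realize $\mathcal G(v)$ for any finite set of points $v_i$ in the ball of radius $\mu$. Let these sets become dense in the ball. By (3.1) and Jensen's inequality,
$$e^{\mathsf{ML}^*}\ge\mathbb E(1+\mu/\chi_{d+2})^d\ge(1+\mu/\sqrt{d+2})^d.$$

**Part (b), with time-varying losses.** Each candidate will steer toward its own target. This resembles the extremal drift for transition densities in [QZ02].

Fix $s'\in(0,s)$, and let $J$ be as in (B.3). Work in $\mathbb R^{d-1}$, with reference map $x\mapsto cx$ and $X_0=0$. At step $k$, candidate $y\in\mathbb R^{d-1}\setminus\{0\}$ uses the convex loss
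$$g_k^y(x)=\begin{cases}s'\|x-c^{-(t-k+1)}y\|&k>t-J,\\0&k\le t-J.\end{cases}$$
In the last $J$ steps, its drift has norm $s'$ and points along $y-c^{t-k+1}X_{k-1}$.

Let $\mathcal E^y$ be the likelihood ratio of the path relative to the reference process. Take finite candidate sets that increase to a dense set, and let the adversary guess the candidate nearest to $X_t$. Almost surely, $y\mapsto\mathcal E^y$ is continuous at $X_t$. By Fatou's lemma and Jensen's inequality, the supremum of the leakage over these finite sets is at least
$$\log\mathbb E\,\mathcal E^{X_t}\ge\mathbb E\log\mathcal E^{X_t},$$
where expectations are under the reference process.

For $j=t-k+1$, put
$$U_k=X_t-c^jX_{k-1}=\sum_{l\ge k}c^{t-l}Z_l.$$
Then $U_k\sim\mathcal N(0,B_jI_{d-1})$ and $\mathbb E[Z_k\mid U_k]=c^{j-1}U_k/B_j$. Hence
$$\mathbb E\log\mathcal E^{X_t}=\sum_{k>t-J}\Big(s'\,\mathbb E\Big\langle\frac{U_k}{\|U_k\|},Z_k\Big\rangle-\frac{s'^2}2\Big)=s'\,\mathbb E\chi_{d-1}\sum_{j\le J}\beta_j-\frac{Js'^2}2.\tag{B.4}$$
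Since $\beta_{j+J}\le c^J\beta_j$, (B.3) gives $s\sum_{j\le J}\beta_j\ge(1-\varepsilon)\Lambda$. So the limit of (B.4) as $s'\uparrow s$ is at least $(1-\varepsilon)\Lambda\sqrt{d-2}-2\omega\Lambda^2$.

**Removing the time dependence.** Fix $s'<s$ and a finite set of candidates. Add one coordinate $u$ to serve as a clock. Use the reference map $(u,x)\mapsto(cu+R,cx)$, started at the origin, and give candidate $y$ the single loss
$$\ell^y(u,x)=\max_{1\le k\le t}\Big\{g_k^y(x)+\delta\big(A_{k-1}u-\tfrac12RA_{k-1}^2\big)\Big\}.$$
This loss is convex. For a fixed, sufficiently small $\delta>0$, it is $s$-Lipschitz for every $R$.

Before step $k$, the iterate is within distance $\sum_{l\le t}(s+\|Z_l\|)$ of the point $(RA_{k-1},0)$. This bound does not depend on $R$. At that point, the clock term of piece $k$ exceeds that of piece $k'$ by $\frac12\delta R(A_{k-1}-A_{k'-1})^2$. The numbers $A_0,\dots,A_{t-1}$ are distinct, and all pieces are $s$-Lipschitz.

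Consequently, with probability tending to one as $R\to\infty$, piece $k$ is the unique maximizer at step $k$ for every $k$. The law of the last $d-1$ coordinates of $X_t$ then converges in TV to that of the time-varying process, for each candidate.

Leakage is continuous in TV and cannot increase when a coordinate is discarded. Thus $\mathsf{ML}^*$ is at least the value in (B.4). Letting $s'\uparrow s$ completes the proof. ∎
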